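# AoI-Delay Tradeoff in Mobile Edge Caching with Arbitrary Requests: Order-Optimal Online Scheduling with Extra Slots

Claude

*Autonomous unpublished manuscript*

**Abstract**—In mobile edge caching, refreshing cached messages and delivering them to users compete for the same $N$ slots of each frame. This paper minimizes service delay plus $V$ times the age of information (AoI) with no statistical assumption on the requests. An online scheduler is compared with the best $N$-slot schedule that knows the future. No finite ratio is possible with equally many slots, so the online scheduler is given more. Consider static link rates, transmissions of at most $K\ge2$ slots, equally weighted requests, and a fixed $0<\varepsilon\le1/25$. We prove that the best ratio is $\Theta(\max\{1/V,\min\{V,K\}\})$ with $(1+\varepsilon)N+K$ slots and $\Theta(\max\{1/V,1\})$ with $(2+\varepsilon)N+K$ slots, with constants depending only on $\varepsilon$. The upper bounds come from deterministic algorithms that use the drifts of a virtual queue as prices, and the lower bounds hold for randomized algorithms. With $(1+\varepsilon)N+10K$ slots, one algorithm serves every request at the least possible AoI, and its total delay is $O(K/\varepsilon^4)$ times the optimal sum of delay and AoI. The ratios extend to independent finite ergodic Markov uplinks, up to an additive term that depends on $\varepsilon$, $K$ and a mixing bound, but not on the number of messages.

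**Index Terms**—Mobile edge caching, age of information, competitive analysis, resource augmentation, Lyapunov drift.

## I. Introduction

A base station (BS) that caches time-sensitive messages spends its radio resources on two tasks. It uploads new versions from source nodes, and it delivers cached versions to users. Users care about the age of information (AoI) [2] of what they receive and about how long they wait for it. Uploading more often lowers the AoI but leaves fewer slots for deliveries. Holding requests back lets one upload serve many of them, at the cost of delay.

Li, Huang, Qin and Yang [1] formulated this tradeoff for many messages and many slots per frame. Their formulation raises a basic question: how close to the optimal tradeoff can a causal scheduler come? A useful answer should not deteriorate as the number of messages grows. It should also survive the bursty, correlated and drifting demand produced by events such as road accidents. This paper answers the question, up to constant factors, for arbitrary request sequences and a scheduler with spare slots.

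### A. Related Works

Most work on this tradeoff assumes stochastic requests. In [3], the authors analyzed a refreshing window for a cache whose updates and deliveries share a channel. In [4], the authors studied cache updating and delivery in vehicular networks. In [5], the authors allowed Poisson requests to wait for a fresh copy and derived index policies, charging a fee for each fetch instead of channel time. In [1], the authors proposed a mixed-order drift-plus-penalty algorithm, based on Lyapunov optimization [6], for i.i.d. arrivals with known rates. They bounded its AoI and delay, but did not compare either with the optimum. Competitive ratios are known for AoI alone, for example under adversarial channels [7] and random packet generation [8]. Those models have no request queues.

Online scheduling supplies the closest worst-case results. Resource augmentation, in which the online algorithm has more capacity than its benchmark, was developed in [9]. In broadcast scheduling, one transmission satisfies all waiting requests for a page. Speed $1+\varepsilon$ suffices there for a constant ratio [10], and the ratio $O(1/\varepsilon^3)$ was obtained in [11]. In [12], the authors limited the number of requests per broadcast and obtained constant ratios with constant augmentation. In [13], the authors studied maximum flow time with setup times. In [14], the authors gave constant ratios for replenishment with both holding and backlog costs, where orders have fixed fees. Our problem combines features that these models treat separately. A request can use an upload made before it arrived, it needs its own downlink transmission, and its AoI grows while that transmission waits.

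We borrow several ideas. Choosing the action that least increases the weighted backlog, and using that backlog as a dual price, comes from [15], [16]. Acting when the accumulated waiting reaches a multiple of a price comes from TCP acknowledgment [17]. Giving each upload a budget for further requests resembles the holding phase of [14].

### B. Main Contributions

Let $V$ be the weight of AoI relative to delay, and let $K$ bound the number of slots per transmission. To our knowledge, the following are the first competitive ratios for this tradeoff.

- For static uplinks and unit request weights, we determine the order of the best competitive ratio in $V$ and $K$. We do so with slightly more slots than the benchmark (a factor of at most $1.04$) and with slightly more than twice as many, in both cases plus $K$ slots (Theorem 3.1). The ratios do not depend on the number of messages, the frame size, the load or the horizon. The two answers differ: a ratio that is uniform over all $V\ge1$ and all $K$ is impossible in the first case and attainable in the second.
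- We design deterministic algorithms that attain these orders without any request statistics (Theorem 4.1). Two of them allow arbitrary request weights. For unit weights, static uplinks and $10K$ rather than $K$ additional slots, the remaining one gives every request the minimum AoI (Theorem 4.2).
- We extend the ratios to uplinks that fade independently of each other and of the requests, under a known mixing bound (Theorem 4.3). The benchmark may know the future channels too.

Section II states the model. Section III gives the characterization and the lower bounds. Section IV develops the algorithms, and Section V concludes. The proofs are in the appendices.

## II. System Model and Problem Formulation

### A. System Model

We use the frame structure of [1] and remove its assumptions on the arrivals.

*1) Transmission model:* Frames are indexed by the integers and contain $N$ slots. There are $M$ messages. Uploading message $m$ in frame $t$ takes $\kappa_m(t)$ slots. Request $j$ asks for message $m_j$, can be served from frame $r_j$ on, takes $k_j$ slots to download, and has weight $w_j>0$. All sizes are integers in $[1,K]$, where $K\le N$. Every transmission lies within one frame, and the sizes in a frame sum to at most $N$. The uplinks are *static* if $\kappa_m(t)=\kappa_m$ for all $t$. We assume this everywhere except in Theorem 4.3.

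*2) Information update model:* The cache starts empty and keeps the latest copy of each message. Uploads may begin before the first request. A copy uploaded in frame $g$ can be delivered from frame $g+1$ on. If request $j$ is served in frame $s_j\ge r_j$ from a copy uploaded in frame $g_j$, its delay and AoI are

$$D_j=s_j-r_j+1\ge1,\qquad A_j=s_j-g_j+1\ge2. \tag{1}$$

### B. Problem Formulation

For a finite request sequence and $V>0$, the goal is to minimize

$$J_V=\sum_j w_j\,(D_j+VA_j). \tag{2}$$

With unit weights, $\sum_jD_j$ is the sum of the queue lengths over all frames. The objective in [1] instead multiplies each queue length by its arrival rate. The two objectives agree, after rescaling $V$, when those rates are equal.

An *online* algorithm learns request $j$ at the start of frame $r_j$ and has $N'$ slots per frame. Its *competitive ratio* is the supremum, over instances fixed in advance, of its expected cost divided by the least cost of an $N$-slot schedule for that instance. Such a bound also covers stochastic arrivals, since it holds on each sample path against every $N$-slot policy.

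*Remark 2.1:* The algorithm of [1] has no finite ratio, even for i.i.d. arrivals. Let all sizes be one, and let one request per frame ask for a uniformly random message. Uploading on arrival and delivering in the next frame gives $D_j=A_j=2$ with two slots. The rule of [1] gives a queue of length $q$ the coefficient $q/M-V(x+1)$, where $x\ge0$ is the age of the cached copy. It therefore never serves a queue shorter than $VM$. Every queue eventually stays at or above $VM-N'$, so the average delay is at least $M(VM-N')$.

## III. Achievable Ratio Analyses

We first define the best achievable ratio, then state its order, and finally give the lower bounds.

*Definition 3.1:* For $c\in\{1,2\}$, let $\rho_c(\varepsilon,V,K)$ be the infimum of the competitive ratios of randomized online algorithms with

$$N'=\lfloor(c+\varepsilon)N\rfloor+K$$

slots. The instances have static uplinks, unit weights, sizes at most $K$, and any $M$ and $N\ge K$.

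**Theorem 3.1:** *Fix $0<\varepsilon\le1/25$. For all $V>0$ and $K\ge2$,*

$$\rho_1(\varepsilon,V,K)=\Theta\big(\max\{1/V,\ \min\{V,K\}\}\big), \tag{3}$$

$$\rho_2(\varepsilon,V,K)=\Theta\big(\max\{1/V,\ 1\}\big), \tag{4}$$

*where the constants depend only on $\varepsilon$. Deterministic algorithms attain both orders.*

The lower bounds follow from the next proposition.

**Proposition 3.1:** *With static uplinks and unit weights, every randomized online algorithm has competitive ratio at least*

*(a) $1/(32\theta V)$, if $N$ is even and $N'\le(1+\theta)N$ with $0<\theta\le1/4$, even when all sizes are one;*

*(b) $1/(72V)$, if $N$ is even and $N'\le5N/2$, even when all sizes are at most two;*

*(c) $\min\{V,\lfloor K/50\rfloor\}/(4\cdot10^5)$, if $K\ge50$, $N=152K$ and $N'\le160K$.*

*Sketch of proof:* In (a) and (b), the benchmark uploads messages before they are requested. In (c), each message receives many short requests and one long request, and half of the messages are requested again later. Only the benchmark knows which long requests can wait for that second upload. Appendix A gives the proof. ∎

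Letting $\theta\to0$ in (a) shows that no finite ratio is possible when $N'=N$.

*Proof of Theorem 3.1:* A single request shows that $\rho_c\ge1$. Apply (a) with $\theta=2\varepsilon$ and $N\ge K/\varepsilon$, apply (b) with $N\ge3K$, and apply (c), noting that $152(1+\varepsilon)+1\le160$. This gives the lower bounds. For the upper bound in (3), use Theorem 4.1(b) when $V\le K$ and Theorem 4.1(a) when $V>K$. For (4), use Theorem 4.1(b) when $V<1$ and Theorem 4.1(c) when $V\ge1$. ∎

## IV. Priced-Queue Algorithms

All our algorithms simulate a virtual queue and copy its output into frames. We describe the queue, then the algorithms, and then their guarantees. Throughout, $0<\varepsilon\le1$, $c\in\{1,2\}$, and

$$\eta=\frac1{\lceil100/\varepsilon\rceil},\qquad S=c(1+20\eta)N.$$

### A. Lyapunov Function and Drifts

The virtual queue runs in continuous time, and request $j$ appears at time $r_j$. Simultaneous requests are handled one at a time. The queue is an ordered list of two kinds of objects.

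- A *block* consists of transmissions. A block of $p$ slots has length $p/S$. The first block is served at unit rate, without preemption.
- A *marker* has a weight and no length. It leaves as soon as no block is ahead of it.

An algorithm may insert a block, insert a marker behind some block, or move a waiting block forward. Markers never move, and nothing is placed ahead of a block whose service has begun. Operations at the instant a block finishes are performed before the next block starts.

The *lead* of a position is the total remaining length ahead of it. The *price* of a position or block is the total weight behind it. No operation lowers the lead of a marker or the price of a block. Our Lyapunov function is

$$L(t)=\sum_{\text{markers}}\text{weight}\times\text{lead}. \tag{5}$$

The *drift* of an operation is the increase in $L$ that it causes:

- inserting a block of $p$ slots at price $b$ has drift $pb/S$;
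- moving that block from price $b$ to price $b'$ has drift $p(b'-b)/S$;
- inserting a marker of weight $w$ at lead $\tau$ has drift $w\tau$.

Between operations, $L$ falls at rate $\beta(t)$, the total weight present. Hence the sum $\Phi$ of all drifts in a finite run satisfies

$$\Phi=\int\beta(t)\,dt=\sum_{\text{markers}}\text{weight}\times\text{time in the queue}. \tag{6}$$

For $\tau>0$, the *cut at $\tau$* is the position directly behind the last marker of lead at most $\tau$. If there is no such marker, it is the earliest allowed position. Its price at time $t$, denoted $b_t(\tau)$, is the weight of the markers whose lead exceeds $\tau$.

The *quote* $\psi_t(p,w)$ is the least total drift of inserting a block of $p$ slots followed directly by a marker of weight $w$. To *buy* $(p,w)$ is to make such an insertion at a minimizing position. The quote is nondecreasing in $p$ and $w$, and it is continuous in $t$ except for upward jumps (Appendix B).

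The next proposition compares a quote with the price of any frame, past or future.

**Proposition 4.1:** *Consider a finite run in which every block has length at most $2/\eta$. There is a function $\hat\beta\ge\beta$ with $\int\hat\beta\le(1+\eta)\Phi$ such that*

$$b_t(\tau)\le\hat\beta(u)\quad\text{for all }u\in[t-\eta\tau,\ t+\tau]. \tag{7}$$

*Let $\pi(g)=\int_g^{g+1}\hat\beta(u)\,du$. For every frame $g$ and every $p\le2S/\eta$,*

$$\psi_t(p,w)\le\frac pS\,\pi(g)+\frac w\eta\,\big(|t-g|+5\big). \tag{8}$$

*Given an $N$-slot schedule, charge $p\,\pi(g)/S$ for each of its transmissions, where $p$ is the size and $g$ the frame. Let $\Pi_U$ and $\Pi_D$ be the total charges for uploads and downloads. Then*

$$\frac{\Pi_U+\Pi_D}{1-5\eta}\le\frac{1-11\eta}{c}\,\Phi. \tag{9}$$

*Proof:* See Appendix B. ∎

By (9), it suffices to bound $\Phi$ by nearly $c(\Pi_U+\Pi_D)$ plus any constant multiple of the benchmark's cost. The coefficient of the charges determines the number of slots, so it has to be controlled precisely.

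### B. Algorithms

The first algorithm attaches every download to an upload.

**Algorithm 1** (batching; unit weights, $c=1$). Put $n=2K/\eta$. For each message $m$:

1. Collect arriving requests in a batch $B$. Let $p=\kappa_m+\sum_{j\in B}k_j$, and let $a$ be the time since the first request of $B$ arrived.
2. Seal $B$ as soon as $\sum_{j\in B}k_j\ge\kappa_m/\eta$ (a *full* batch) or $na\ge\eta^2\psi_t(p,n)$.
3. On sealing, buy $(p,n)$ for a block containing one upload of $m$ and the downloads of $B$. Start a new batch.

The second algorithm buys uploads and downloads separately, and lets later requests reuse an upload.

**Algorithm 2** (grouping; parameter $\nu\ge1$). For each message $m$, form groups $i=1,2,\dots$ as follows.

1. *Collect.* Arriving requests become *members* of group $i$. Let $W(t)$ be their total weight and $Z(t)=\sum_jw_j(t-r_j)$ their accumulated waiting.
2. *Buy.* At the first time $t_i$ at which
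$$Z(t)\ge\eta^5\,\psi_t\big(\kappa_m,\ W(t)/\eta^2\big), \tag{10}$$
buy $(\kappa_m,W(t_i)/\eta^2)$ for an upload of $m$, called the *root* of the group. Put $W_i=W(t_i)$, $Z_i=Z(t_i)$ and $\bar a_i=Z_i/W_i$.
3. *Ride.* Subsequent requests become *riders* of group $i$ as long as, counting the new request,
$$\sum_{\text{riders}}w_j\big(\bar a_i+\nu(r_j-t_i)\big)\le Z_i. \tag{11}$$
The first request that would violate (11) opens group $i+1$ as its first member.
4. *Admit.* Let $\hat t_i$ be the time at which the root finishes. For each member or rider $j$, buy $(k_j,w_j)$ for its download at time $\alpha_j=\max\{r_j,\hat t_i\}$.

In Algorithm 2, a download can wait while its copy grows old. The third algorithm either advances the download or refreshes the copy, depending on the prices.

**Algorithm 3** (grouping with refreshing; $V\ge1$, $c=2$). Run Algorithm 2 with $\nu=V$, and test each download right after its admission. To test download $j$ at time $t$, let $e$ be the finishing time of the latest finished upload of its group. Put $\tau=(t-e+1)/\eta$ and $q=b_t(\tau)$.

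1. If the price of $j$ is at least $q/2$, *expedite* it. That is, move it to the cut at $\tau$ unless it is already ahead of the cut, and insert a marker of weight $Vw_j$ directly behind it.
2. Otherwise *park* it. If the group has no unfinished upload, insert an *extra upload* of the message directly ahead of $j$. If the group's unfinished upload is behind $j$, move it directly ahead of $j$.

When an extra upload finishes, immediately test the parked downloads of its group again, from front to back.

**From the queue to frames.** Let $T_0=2/\eta^2$. The blocks that finish during $((i-1)T_0,iT_0]$ form *period $i$* and are transmitted from frame $iT_0$ on. The uploads go first, with duplicates removed. The downloads start in the frame after the last upload. In each of these two stages, a frame is filled until the next transmission does not fit. This procedure uses only requests that have already arrived.

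### C. Performance Analysis

The constants in the $O(\cdot)$ terms below are absolute.

**Theorem 4.1:** *Let the uplinks be static, let $0<\varepsilon\le1$, and let $N'=\lfloor(c+\varepsilon)N\rfloor+K$. Let $\sigma$ be any $N$-slot schedule for the same requests.*

*(a) For unit weights and $c=1$, Algorithm 1 gives $A_j=O(\varepsilon^{-2})$ for every $j$ and $\sum_jD_j=O(K\varepsilon^{-4})J_1(\sigma)$. Its ratio is $O(K\varepsilon^{-4})$ for all $V\ge1$ simultaneously.*

*(b) For arbitrary weights and $c=1$, Algorithm 2 with $\nu=1$ has ratio $O(\varepsilon^{-7}\max\{V,1/V\})$ for all $V>0$ simultaneously.*

*(c) For arbitrary weights, $c=2$ and any $V\ge1$, Algorithm 3 has ratio $O(\varepsilon^{-7})$.*

*Proof:* See Appendix C. ∎

A more careful packing removes the excess AoI in part (a).

**Theorem 4.2:** *Let the uplinks be static, the weights equal to one, and $0<\varepsilon\le1$. With $\lfloor(1+\varepsilon)N\rfloor+10K$ slots, the batches of Algorithm 1 can be transmitted online so that $A_j=2$ for every request and $\sum_jD_j=O(K\varepsilon^{-4})J_1(\sigma)$ for every $N$-slot schedule $\sigma$.*

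*Proof:* See Appendix D. ∎

For comparison, the AoI bound in [1] is at least $M$ for every $V$, and its delay bound grows linearly in $V$.

Finally, let the uplinks fade. The BS observes $\kappa_m(t)$ at the start of frame $t$, and $\kappa_m$ now denotes the least possible value of $\kappa_m(t)$. We assume that the uplinks are independent of each other and of the requests. We also assume that the BS knows the values $\kappa_m$, an integer $H\ge1$ and a number $p_0>0$ such that, for all $m$ and $t$,

$$\Pr\{\kappa_m(t+H)=\kappa_m\mid\text{uplink history through frame }t\}\ge p_0. \tag{12}$$

Such $H$ and $p_0$ exist for finite, irreducible, aperiodic Markov channels.

**Theorem 4.3:** *Under these assumptions, the three algorithms can be implemented with the same $N'$ so that each ratio in Theorem 4.1 increases by at most a constant $C(\varepsilon,K,H,p_0)$. Here costs are expected values, and the benchmark knows all future requests and channels.*

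*Proof:* See Appendix E. ∎

## V. Conclusions

For static uplinks and equally weighted requests, we determined how the best competitive ratio for the AoI-delay tradeoff depends on $V$ and $K$, both with a small surplus of slots and with slightly more than double the slots. The algorithms need no model of the demand, and their ratios are independent of the number of messages. Two questions remain open. We have not determined the best dependence on $\varepsilon$. Also, the least slot factor that permits one ratio for all $V\ge1$ and all $K$ lies between $1.04$ and $2$, and its exact value is unknown.

## Appendix A: Proof of Proposition 3.1

In each part we give a random instance, bound the benchmark's cost on every realization, and bound the expected online cost from below. Some realization then attains the resulting ratio.

### A. Parts (a) and (b)

For (a), all sizes are one. Let $T$ be large and $T'=\lfloor T/(2\theta)\rfloor$. There are $N$ requests in each of the frames $1,\dots,T$ and $N/2$ in each of the frames $T+1,\dots,T'$. They ask for distinct, uniformly random messages.

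The benchmark uploads the first $NT$ messages in frames $1-T,\dots,0$ and delivers them on arrival. It uploads each later message on arrival and delivers it in the next frame. Its cost is at most $(V+o(1))NT^2$ as $T\to\infty$.

Choose an integer $G$ with $VG\ge NT^2/\theta$. At most $N'G$ messages are uploaded in any $G$ frames. Hence, for $M$ large, the following event has probability at least $1/2$: no requested message is uploaded in the $G$ frames before its request arrives.

On this event, either some request has AoI above $G$, or every served request has used two slots from frame 1 on. In the second case, the backlog after frame $t\in[T,T']$ is at least

$$\frac{N(T+t)}2-\frac{(1+\theta)Nt}2\ge\frac{NT}4.$$

There are at least $T/(4\theta)$ such frames. In either case the cost is at least $NT^2/(16\theta)$, which proves (a).

For (b), give uploads size two and keep only the first $T$ frames of requests. The benchmark uploads in frames $1-2T,\dots,0$ and pays at most $(3V+o(1))NT^2$. Take $VG\ge NT^2$. On the same event, either some AoI exceeds $G$ or at most $5Nt/6$ requests are served by frame $t$. The cost is then at least $NT^2/12$, which proves (b).

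### B. Part (c)

*The instance.* All uploads have size $K$. Put $h=\lfloor K/50\rfloor$. Let $T\ge(h+2)(1+2V)$ be a multiple of $3000$, and put $G=T/1000$. There are $h$ consecutive rounds of $T_1=5T/3+4G$ frames, with frames numbered from 1 within each round.

- In each of the first $T$ frames, 100 new messages appear. Each receives $h$ *short* requests of size one and one *long* request of size $K$. A uniformly random half of these 100 messages is secretly marked, independently of all other choices.
- The next $3G$ frames have no arrivals.
- In each of the next $2T/3$ frames, 75 marked messages receive one further request of size one. Each marked message receives exactly one.
- The last $G$ frames have no arrivals.

*The benchmark.* It uploads a message one frame before each frame in which that message is requested. It serves everything on arrival, except that the long request of a marked message waits for the further request. A frame uses at most $150K+100h\le N$ slots in the first part and $150K+75\le N$ slots in the second. Every AoI is two. The cost per round is at most

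$$100T(h+2)(1+2V)+50T\cdot2T\le200T^2.$$

*The online algorithm.* Call a message *bad* if one of the following holds:

- all its short requests have delay above $G$;
- one of its requests has AoI above $G$;
- one of its requests is served more than $hG$ frames after the last round ends.

A bad message costs at least $G\min\{h,V\}$. Let $B_i$ be the number of bad messages of round $i$. Call a long request *early* if it is served by frame $T+3G$ of its round, and let $E_i$ count these.

Each good message has an upload in frames $1-G,\dots,T+G$ of its round. Counting the slots in frames $1-G,\dots,T+3G$ gives

$$(100T-B_i)+E_i\le160(T+4G).$$

If a good message is marked, or if its long request is not early, then one of its requests is served after frame $T+3G$. This needs a second upload, after frame $T+2G$. A good message therefore uses at least $3K$ slots, unless it is unmarked with an early long request, in which case it uses at least $2K$.

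The marks of a round are independent of the algorithm's actions through frame $T+3G$ of that round. So the expected number of unmarked messages with an early long request is $\mathbb E[E_i]/2$. All the transmissions counted lie within $h(T_1+2G)$ frames. Writing $\bar B=\frac1h\sum_i\mathbb E[B_i]$, we obtain

$$3(100T-\bar B)-\tfrac12(60T+640G+\bar B)\le160\big(\tfrac53T+6G\big).$$

Thus $\frac72\bar B\ge\frac{10}3T-1280G>2T$, and $\bar B>T/2$. The expected online cost per round is at least $T^2\min\{h,V\}/2000$. Dividing by $200T^2$ proves (c). ∎

## Appendix B: Proof of Proposition 4.1

We first verify the stated regularity of the quote. Monotonicity in $p$ and $w$ is immediate. The minimum is attained directly behind a marker or at the earliest allowed position. No operation lowers the lead or price of such a position. The position behind a new marker has the lead and price of a position that was already allowed. When markers leave, the position behind them becomes the earliest one, and the start of a new block only raises the lead of the earliest position. Otherwise leads change continuously. So the quote has no downward jumps.

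For $b>0$, the set $\{\beta\ge b\}$ is a finite union of maximal intervals. Extend each to the left by $\eta$ times its length, and let $E_b$ be the closure of the union. The sets $E_b$ decrease with $b$. Put $\hat\beta(u)=\sup\{b:u\in E_b\}$, with $\sup\emptyset=0$. Then $\hat\beta\ge\beta$, and (6) gives

$$\int\hat\beta=\int_0^\infty|E_b|\,db\le(1+\eta)\Phi.$$

The markers counted by $b_t(\tau)$ remain in the queue throughout $[t,t+\tau]$. This interval therefore lies in a maximal interval of level $b_t(\tau)$, whose extension contains $[t-\eta\tau,t+\tau]$. This proves (7).

For (8), take $\tau=(|t-g|+1)/\eta$. Then $[g,g+1]\subseteq[t-\eta\tau,t+\tau]$, so $b_t(\tau)\le\pi(g)$. Insert the block and marker at the cut at $\tau$. The cut has lead at most $\max\{\tau,2/\eta\}$, so the marker has lead at most $\tau+4/\eta$. This gives (8).

Finally, an $N$-slot schedule has $\Pi_U+\Pi_D\le(N/S)(1+\eta)\Phi$. For $\eta\le1/100$,

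$$\frac{1+\eta}{(1+20\eta)(1-5\eta)}\le\frac{1+\eta}{1+14\eta}\le1-11\eta,$$

which proves (9). ∎

## Appendix C: Proof of Theorem 4.1

Stars denote quantities of $\sigma$. By (1),

$$|s_j^*-r_j|\le D_j^*,\qquad g_j^*-r_j\le D_j^*,\qquad r_j-g_j^*\le A_j^*.$$

Quotes are positive and have no downward jumps. Hence the two rules that compare waiting with a quote are never overshot, and they hold with equality when they fire.

### A. Conversion to Frames

All blocks have length at most $2/\eta$. A period therefore contains at most $(T_0+2/\eta)S\le(1+\eta)T_0S$ slots of transmissions. A frame that cannot take the next transmission already holds more than $(c+\varepsilon)N\ge(1+4\eta)S$ slots. The two stages thus need at most $(1+\eta)T_0/(1+4\eta)+2\le T_0$ frames, and each period ends before the next begins.

Let $f_j$ be the finishing time of the block containing download $j$. Let $e_j\le f_j$ be the finishing time of any block containing an upload of $m_j$. That message is really uploaded no earlier than $e_j$, and in a frame before download $j$. Hence

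$$D_j\le f_j-r_j+2T_0,\qquad A_j\le f_j-e_j+2T_0. \tag{13}$$

The terms $2T_0$ add at most $2T_0J_V(\sigma)$ to the cost, since $J_V(\sigma)\ge(1+V)\sum_jw_j$.

### B. Part (a)

A batch has at most $n$ requests and at most $2K/\eta$ slots. For a batch $B$, let $\psi_B$ be its drift and $a_B$ the value of $a$ at sealing. Put $J_B=\sum_{j\in B}(D_j^*+A_j^*)\ge3$. We have $na_B\le\eta^2\psi_B$, with equality if $B$ is not full.

Associate each nonfull batch with the upload that $\sigma$ uses for its first request. Among the batches associated with one upload, the last one *claims* it.

Suppose $B$ is nonfull and claims nothing. Let $B'$ be the next batch associated with the same upload, made in frame $g$. Let $j$ and $j'$ be the first requests of $B$ and $B'$. Since $j'$ arrives no earlier than the sealing of $B$,

$$a_B\le r_{j'}-r_j\le|r_{j'}-g|+|r_j-g|\le J_{B'}+J_B.$$

The drifts of all such batches sum to at most $2n\eta^{-2}J_1(\sigma)$.

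For any other batch $B$, let $\Pi_B$ be the charge of Proposition 4.1 for its downloads in $\sigma$ and for the upload it claims, if any. Among the frames of those transmissions, let $g$ minimize $\pi(g)$. Then $p\,\pi(g)/S\le(1+\eta)\Pi_B$. For a claiming batch this is immediate, and for a full batch it follows from $\kappa_m\le\eta\sum_{j\in B}k_j$. The sealing time is within $a_B+J_B$ of $g$, so (8) gives

$$\psi_B\le(1+\eta)\Pi_B+\frac n\eta(a_B+J_B+5)\le(1+\eta)\Pi_B+\eta\psi_B+\frac{3n}\eta J_B.$$

No transmission of $\sigma$ is charged twice. Summing over all batches and applying (9),

$$\Phi\le(1-11\eta)\Phi+O(K\eta^{-3})J_1(\sigma),$$

so $\Phi=O(K\eta^{-4})J_1(\sigma)$.

Each batch has a marker of weight $n\ge|B|$ behind it. By (6),

$$\sum_j(f_j-r_j)\le\sum_Bna_B+\Phi\le2\Phi.$$

Taking $e_j=f_j$ in (13) proves (a).

### C. Drifts of Roots and Admissions

This subsection applies to any finite run of Algorithm 2 or 3. The root of group $i$ has drift $Z_i/\eta^5$, so

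$$\sum_iZ_i\le\eta^5\Phi. \tag{14}$$

*Roots.* Fix a message $m$, and define

$$d(r)=\min_g\big[(g-r)_++\nu(r-g)_+\big],$$

where $g$ ranges over the frames in which $\sigma$ uploads $m$. This function is $\nu$-Lipschitz. Put $d_j=w_jd(r_j)$. Summed over all requests for all messages, $\sum_jd_j\le J_\nu(\sigma)$.

Call group $i$ *paid* if the sum of $d_j$ over its members, its riders and the opener of group $i+1$ (if any) exceeds $\eta Z_i/2$. Each request is counted for at most two groups. The roots of paid groups therefore have total drift at most $4\eta^{-6}J_\nu(\sigma)$.

Consider an unpaid group $i$, and write $a_j=t_i-r_j$ for its members. Call a member *typical* if

$$d(r_j)\le a_j/2\quad\text{and}\quad a_j\ge\eta\bar a_i.$$

Members violating the first condition contribute at most $2\sum_jd_j\le\eta Z_i$ to $Z_i$. Those violating the second contribute at most $\eta\bar a_iW_i=\eta Z_i$. So typical members contribute at least $(1-2\eta)Z_i$.

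Take the typical member with the smallest waiting time, and call that time $a$. Let $g(i)$ attain the minimum defining $d$ at its arrival time. Then

$$a/2\le t_i-g(i)\le3a/2. \tag{15}$$

Put $u=t_i-\eta a$. By time $u$, every typical member has accumulated at least a fraction $1-\eta$ of its waiting. Thus $Z(u)\ge(1-3\eta)Z_i$. Every member present at $u$ waits a further $\eta a$, so $W(u)\le Z_i/(\eta a)$. Rule (10) has not fired at $u$, and $|u-g(i)|\le3a/2$. By (8),

$$(1-3\eta)Z_i\le\eta^5\frac{\kappa_m}S\pi(g(i))+\eta^2W(u)\Big(\frac{3a}2+5\Big)\le\eta^5\frac{\kappa_m}S\pi(g(i))+\frac32\eta Z_i+5\eta^2W_i.$$

The drift of the root is therefore at most

$$\frac{\kappa_m\pi(g(i))/S+5\eta^{-3}W_i}{1-5\eta}.$$

We claim that distinct unpaid groups of $m$ select distinct uploads. Suppose $i<i'$ and $g(i)=g(i')=g$. Let $r'$ be the arrival time of the member selected in group $i'$. Then $r'\ge t_i>g$, so $d(r')=\nu(r'-g)$. By the Lipschitz property, $d(r)\ge\nu(r-g)$ for all $r\in[t_i,r']$.

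The riders of group $i$ and the opener of group $i+1$ all arrive in $[t_i,r']$. By (15), $t_i-g\ge\eta\bar a_i/2$. Each of these requests thus has

$$d_j\ge\frac\eta2\,w_j\big(\bar a_i+\nu(r_j-t_i)\big).$$

Together they violate (11), so their $d_j$ sum to more than $\eta Z_i/2$. Then group $i$ is paid, a contradiction. Summing over all groups and messages gives

$$\text{total drift of roots}\le\frac{\Pi_U}{1-5\eta}+O(\eta^{-6})J_\nu(\sigma). \tag{16}$$

*Admissions.* By (11), the riders of group $i$ have total weight at most $W_i$. The marker bought with the root has weight $W_i/\eta^2$ and stays at least until $\hat t_i$. Hence, by (6) and (14),

$$\sum_jw_j(\alpha_j-r_j)\le\sum_i\big[Z_i+2W_i(\hat t_i-t_i)\big]\le3\eta^2\Phi. \tag{17}$$

Apply (8) to the admission of $j$, with $g=s_j^*$ and $|\alpha_j-s_j^*|\le\alpha_j-r_j+D_j^*$. Then

$$\text{total drift of admissions}\le\Pi_D+3\eta\Phi+6\eta^{-1}J_\nu(\sigma). \tag{18}$$

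Download $j$ stays ahead of the marker bought with it. So (6) and (17) also give

$$\sum_jw_j(f_j-r_j)\le2\Phi. \tag{19}$$

### D. Part (b)

Algorithm 2 makes at most two purchases per request and no other operations, so its run is finite. By (16), (18) and (9),

$$\Phi\le(1-8\eta)\Phi+O(\eta^{-6})J_1(\sigma),$$

and hence $\Phi=O(\eta^{-7})J_1(\sigma)$.

For $j$ in group $i$, take $e_j=\hat t_i$. The difference $\alpha_j-\hat t_i$ is zero for a member and at most $r_j-t_i$ for a rider. By (6), (11) and (14),

$$\sum_jw_j(f_j-e_j)\le\Phi+\sum_iZ_i\le2\Phi.$$

With (13) and (19), the algorithm has $J_1=O(\eta^{-7})J_1(\sigma)$. Part (b) follows from $J_V\le\max\{1,V\}J_1$ and $J_1(\sigma)\le\max\{1,1/V\}J_V(\sigma)$.

### E. Part (c)

*The run is finite.* A download at the head of the queue has price at least $q$ and passes its test. A download that fails has a marker, and hence a block, ahead of it, so the position directly ahead of it is allowed. Every parked download has an unfinished upload of its group ahead of it. Thus no download is served before it is expedited.

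After its last placement, an extra upload is adjacent to a parked download. If the two are still adjacent when the upload finishes, that download is expedited. Otherwise they were first separated by a purchase or an expediting step, because other extra uploads are placed only directly ahead of their own downloads. Each such step separates at most one pair, and there are at most three such steps per request. So there are finitely many extra uploads. The queue then eventually empties, and every pending rule (10) fires.

*Moves of downloads.* Moving download $j$ to the cut has drift at most $k_jq/(2S)$. Afterwards its price is at least $q$, so $\beta\ge q$ throughout its service. The drift is therefore at most half the integral of $\hat\beta$ over the service interval of $j$.

*Extra uploads.* The price of a block never falls. Hence the insertion and all the moves of an extra upload have total drift at most $\kappa_m/S$ times its price just after its last placement. That price is below $q/2$, where $q$ comes from the corresponding test.

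Call the upload that finished at time $e$ in that test its *predecessor*. Since $t-\eta\tau=e-1$, inequality (7) gives $\hat\beta\ge q$ on $[e-1,e]$. This interval contains the service interval of the predecessor, which has length $\kappa_m/S\le1$. So the drift is at most half the integral of $\hat\beta$ over the predecessor's service interval.

A group has at most one unfinished upload, so each upload is the predecessor of at most one extra upload. Service intervals are disjoint. Consequently,

$$\text{total drift of download moves and extra uploads}\le\tfrac12(1+\eta)\Phi. \tag{20}$$

*Markers of weight $Vw_j$.* Suppose $j$, in group $i$, is expedited at time $t$. Take $e_j$ to be the value of $e$ in that test. Either $t=e_j$, or $j$ is a rider tested on arrival and $t-e_j\le r_j-t_i$. By (11) and (14),

$$\sum_jVw_j(t-e_j)\le\eta^5\Phi, \tag{21}$$

where $t$ depends on $j$. Blocks here have length at most one, so the new marker has lead at most $\tau+1\le2\tau$. The total drift of these markers is therefore at most $2\eta^4\Phi+\eta^{-1}J_V(\sigma)$.

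*Summation.* Add this to (16), (18) and (20), and apply (9) with $c=2$:

$$\Phi\le\Big(\frac{1-11\eta}2+3\eta+\frac{1+\eta}2+2\eta^4\Big)\Phi+O(\eta^{-6})J_V(\sigma).$$

The coefficient of $\Phi$ is at most $1-\eta$, so $\Phi=O(\eta^{-7})J_V(\sigma)$. The marker of weight $Vw_j$ stays from the expediting of $j$ until at least $f_j$. By (6) and (21), $\sum_jVw_j(f_j-e_j)\le2\Phi$. Together with (13) and (19), this proves (c). ∎

## Appendix D: Proof of Theorem 4.2

We pack each period into its $T_0$ frames so that every download directly follows an upload of its message. The delay bound in (13) is then unchanged, and so is the bound on total delay.

Consider a nonempty period. Let $\theta$ be the fraction of its slots that belong to uploads, and let $X$ be its total size divided by $T_0-1$. Then

$$X\le\frac{(1+\eta)T_0S}{T_0-1}\le(1+\varepsilon)N.$$

Divide the upload of each batch among its requests in proportion to $k_j$, giving shares $u_j\le K$. Define the *bias* of $j$ as $(1-\theta)u_j-\theta k_j$. The biases lie in $[-K,K]$, sum to zero, and have a common sign within each batch.

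List the requests of nonnegative bias batch by batch, and do the same for those of negative bias. Merge the two lists, drawing from the first when the running bias is at most zero and from the second otherwise. Since the total bias is zero, the required list is nonempty as long as any request remains. Every prefix of the merged list has bias in $[-K,K]$.

Cut the merged list greedily into at most $T_0-1$ segments, each with $\sum(u_j+k_j)\le X+2K$. A segment has bias in $[-2K,2K]$. Therefore its requests satisfy

$$\sum u_j\le\theta(X+2K)+2K,\qquad\sum k_j\le(1-\theta)(X+2K)+2K.$$

In the $l$th frame of the period, upload all messages requested in segment $l$. In the next frame, make the downloads of that segment. A segment contains at most four incomplete batches, two from each list, so its uploads take at most $\sum u_j+4K$ slots. Each frame carries the uploads of one segment and the downloads of another, for at most $X+10K$ slots. Every request has AoI two. ∎

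## Appendix E: Proof of Theorem 4.3

Run the virtual queue with the *nominal* sizes $\kappa_m$. A schedule that is feasible for any channel realization is feasible for the nominal sizes. The bounds of Appendix C on the virtual queue therefore hold for every realization, and the virtual run does not depend on the channels. Only the conversion to frames changes.

Put

$$C_1=\frac{10K(H+1)}{p_0\eta}+2,\qquad T_0=\big\lceil\max\{2/\eta^2,\ 2C_1/\eta\}\big\rceil.$$

Start period $i$ in frame $iT_0$ or right after period $i-1$ ends, whichever is later. In each frame of the upload stage, give priority to the messages with $\kappa_m(t)=\kappa_m$. Let $Y_i$ be the number of frames that period $i$ takes. We bound its mean, conditional on the history before it starts.

Let $n_0=\lceil4(H+1)N'/(p_0\eta)\rceil$. Call a frame $t$ of the upload stage *crowded* if at least $n_0$ uploads are pending at its start. By (12) and independence, the number of these uploads having nominal size in frame $t+H$ stochastically dominates a binomial variable with parameters $n_0$ and $p_0$. By Chebyshev's inequality, this number is at least $(H+1)N'$ with conditional probability at least $1-\eta$.

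At most $HN'$ of these uploads are sent before frame $t+H$. So, with that probability, frame $t+H$ completes uploads of total nominal size above $(1+4\eta)S$. If $Q$ is the nominal size of all uploads of the period, the expected number of crowded frames is thus at most

$$\frac{Q}{(1-\eta)(1+4\eta)S}.$$

Every frame of a stage, except the last, completes at least $N'/(2K)$ transmissions. The uncrowded frames of the upload stage therefore number at most $2Kn_0/N'+1\le C_1-1$. The download stage is as in Appendix C. It follows that the conditional mean of $Y_i$ is at most

$$\frac{(1+\eta)T_0}{(1-\eta)(1+4\eta)}+C_1\le\Big(1-\frac32\eta\Big)T_0+C_1\le(1-\eta)T_0.$$

A period has at most $T_0N'$ transmissions, so we also have $Y_i\le2KT_0+2\le4KT_0$ on every sample path.

Let period $i$ start in frame $iT_0+\xi_i$. Then $\xi_{i+1}=(\xi_i+Y_i-T_0)_+$, so $\xi_i$ is the largest sum of the terms $Y_{i'}-T_0$ over a suffix of the earlier periods. The Azuma–Hoeffding inequality and a union bound give, for $z\ge0$,

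$$\Pr\{\xi_i>z\}\le\sum_{l\ge1}\exp\Big(-\frac{(z+l\eta T_0)^2}{2l(4KT_0)^2}\Big).$$

The right side is integrable in $z$. Hence $\mathbb E[\xi_i]$ is bounded by a constant depending only on $\varepsilon,K,H,p_0$.

Uploads still occur no earlier than their virtual finishing times, and before the downloads that rely on them. For a download of period $i$, (13) therefore holds with $2T_0$ replaced by $T_0+\xi_i+4KT_0$. This adds at most $C(\varepsilon,K,H,p_0)(1+V)\sum_jw_j$ to the expected cost. Since every schedule costs at least $(1+V)\sum_jw_j$, the theorem follows. ∎
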